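# MLNS: The Bit Complexity of Federated Kernel Regression for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many bits a device must exchange to fit a kernel least-squares model when the data is split arbitrarily among at least logarithmically many devices. If the eigenvalues of the kernel matrix are bounded by $\mu_1\ge\mu_2\ge\cdots$ and the target excess loss is $\varepsilon$, the answer is

$$\mathsf B=\sum_{j\ge1}\min\Big\{j,\ \sqrt{\mu_j/\varepsilon},\ \mu_j/\varepsilon\Big\}.$$

The upper bound is attained by a Multilevel Newton–Schulz method (MLNS), which builds an inverse Hessian from a hierarchy of compressed Hessians. The lower bound holds for all randomized interactive protocols.

For polynomial decay $\mu_j\asymp j^{-\alpha}$, the result gives a sharp threshold. Communication nearly linear in the effective dimension $d_\varepsilon$ is possible if and only if $\alpha\le2$. For $\alpha>2$, the complexity is $d_\varepsilon^{2\alpha/(\alpha+2)}$, and both of our bounds improve on earlier ones by polynomial factors.

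## 1 Introduction

We study *federated kernel regression*: find $\hat x\in\mathbb R^D$ such that

$$f(\hat x)\le\min_{\|x\|\le1}f(x)+\varepsilon,\qquad f(x):=\sum_{i=1}^n\|A_ix-b_i\|^2=\|Ax-b\|^2.\tag{1}$$

The rows of $A\in\mathbb R^{N\times D}$ are the feature vectors of $N$ examples and $b$ holds their labels, both scaled by $N^{-1/2}$. Device $i$ owns the block $(A_i,b_i)$, which may be empty. The output $\hat x$ need not lie in the unit ball. Both $N$ and $D$ may be arbitrarily large, and we restrict only the spectrum of the kernel matrix $K:=AA^\top$.

**Assumption 1.1.** We have $\|b\|\le1$, and the $j$-th largest eigenvalue of $K$ is at most $\mu_j$. The sequence $\mu_1\ge\mu_2\ge\cdots\ge0$ is known and satisfies $\sum_j\mu_j\le1$ and $\mu_1\ge4\varepsilon$.

We write $\kappa_j:=\mu_j/\varepsilon$ and define

$$d_\varepsilon:=\sum_j\min\{1,\kappa_j\},\qquad \mathsf B:=\sum_j\min\{j,\sqrt{\kappa_j},\kappa_j\}.$$

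Up to a factor of two, $d_\varepsilon$ is the usual *effective dimension*. Note that $1\le d_\varepsilon\le\mathsf B\le1/\varepsilon$.

### 1.1 Communication model

The devices exchange bits with a server that holds no data. All parties share randomness, and local computation is free. A protocol *solves* (1) if, on every instance satisfying Assumption 1.1, the server outputs a valid $\hat x$ with probability at least $2/3$. Its *cost* is the worst-case number of bits sent and received by any one device.

### 1.2 From homogeneous to heterogeneous data

Much of the theory of distributed nonparametric regression concerns statistically identical devices. For a random partition, averaging local estimators achieves the minimax rate as long as there are not too many devices (Zhang et al., 2015). Bit budgets have been characterized for identically distributed observations and function classes described by a known basis (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020).

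In federated learning, a device's own data may say little about the eigenvectors of the pooled covariance. Exchanging covariance matrices takes about $d_\varepsilon^2$ numbers, although the model itself can be described by about $d_\varepsilon$ numbers.

> *Do roughly $d_\varepsilon$ bits per device suffice for arbitrarily partitioned data? If they do not, which function of the spectrum replaces the effective dimension?*

We answer both questions.

## 2 Contributions

### 2.1 The closest earlier work

A shared Gaussian sketch reduces (1) to ridge regression with $O(d_\varepsilon)$ features, so any distributed least-squares solver applies. Sending Gram matrices has quadratic cost (Vempala et al., 2020). Ghadiri et al. (2024) show that the quadratic term need only be paid once in total, but it can still fall on a single device.

The closest upper bound is due to Yue et al. (2023), whose CORE method compresses gradients along shared random directions. For quadratics with Hessian eigenvalues $\sigma_j$, they state a bound of $\tilde O(\sum_j\sqrt{\sigma_j/\sigma_{\min}})$ real numbers. After sketching, this corresponds to $\mathsf B$ without the cap $j$.

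For additive error, the unconditional lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) are nearly linear in the dimension. The latter paper leaves the dependence on conditioning open.

### 2.2 What these results leave open

To our knowledge, no published lower bound excludes a cost of $\tilde O(d_\varepsilon)$ for every spectrum. The quadratic bounds of Vempala et al. (2020) and Li et al. (2023) use relative error to force the exact solution of a linear system, which (1) does not require. The round lower bounds of Arjevani and Shamir (2015) restrict the vectors that an algorithm may compute.

The known upper bounds, meanwhile, are polynomially larger than $d_\varepsilon$ whenever $\alpha>2$.

**Table 1.** Cost for $\mu_j\asymp j^{-\alpha}$, with logarithms omitted. The first three rows evaluate existing methods after reduction to $O(d_\varepsilon)$ features.

| | $1<\alpha\le2$ | $\alpha>2$ |
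|---|---|---|
| Sending Gram matrices | $\varepsilon^{-2/\alpha}$ | $\varepsilon^{-2/\alpha}$ |
| Conjugate gradients | $\varepsilon^{-1/\alpha-1/(\alpha+2)}$ | $\varepsilon^{-1/\alpha-1/(\alpha+2)}$ |
| Accelerated CORE | $\varepsilon^{-1/\alpha}$ | $\varepsilon^{-1/2}$ |
| **MLNS (this work)** | $\varepsilon^{-1/\alpha}$ | $\varepsilon^{-2/(\alpha+2)}$ |
| **Lower bound (this work)** | $\varepsilon^{-1/\alpha}$ | $\varepsilon^{-2/(\alpha+2)}$ |
| Lower bound by counting solutions | $\varepsilon^{-1/\alpha}$ | $\varepsilon^{-1/\alpha}$ |

### 2.3 Our characterization

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 2.1.** *Let $(\mu_j)$ and $\varepsilon$ satisfy Assumption 1.1.*

1. *For every $n$, problem (1) can be solved at cost $C\,\mathsf B\log^7(n/\varepsilon)$.*
2. *For every $n\ge2\lceil\log_2(1/\varepsilon)\rceil$, every protocol solving (1) has cost at least $c\,\mathsf B/\log^5(1/\varepsilon)-2$.*

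For $\mu_j\asymp j^{-\alpha}$, direct summation gives $d_\varepsilon\asymp\varepsilon^{-1/\alpha}$ and

$$\mathsf B\asymp\begin{cases}d_\varepsilon,&1<\alpha<2,\\ d_\varepsilon\log(1/\varepsilon),&\alpha=2,\\ d_\varepsilon^{2\alpha/(\alpha+2)},&\alpha>2.\end{cases}$$

Thus, for fast spectral decay, training takes polynomially more communication than transmitting the trained model.

## 3 The Multilevel Newton–Schulz Method

MLNS solves the dual ridge system. Its vectors lie in $\mathbb R^N$, and each device stores the coordinates of its own examples. The parameters are

$$\lambda=\frac\varepsilon4,\quad J=\Big\lfloor\frac{\log_2\mathsf B}2\Big\rfloor,\quad\eta=\frac1{12(J+1)},\quad\lambda_j=4^j\lambda,\quad r_j=\Big\lceil\frac{C\mathsf B}{2^j\eta^2}\Big\rceil\quad(0\le j\le J).$$

### 3.1 Compressing the Hessian

Let $S_j\in\mathbb R^{D\times r_j}$ be a shared matrix with independent $\mathcal N(0,1/r_j)$ entries, and set

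$$\Phi_j:=AS_j,\qquad M_j:=\Phi_j\Phi_j^\top+\lambda_jI.$$

The shift $\lambda_jI$ absorbs the compression error. Safaryan et al. (2022, Option 2) use this device for compressed Hessians in the FedNL method. Here we use it at $J+1$ scales.

To multiply a distributed vector $v$ by $M_j$, the server sums and broadcasts $\Phi_j^\top v=\sum_i(A_iS_j)^\top v_i$. This takes $2r_j$ numbers per device.

### 3.2 Building the inverse

We define approximate inverses by

$$Z_J:=\tfrac12M_J^{-1},\qquad Z_{j-1}:=4(1-3\eta)\,(Z_j-Z_jM_jZ_j).\tag{2}$$

These matrices are never formed. Applying $Z_{j-1}$ takes two applications of $Z_j$, whose messages are half as long. Every level therefore uses about the same communication.

For a fixed matrix, (2) is a scaled Newton–Schulz step (Pan and Schreiber, 1991). Recursive preconditioning is used by Spielman and Teng (2014), and multilevel sketched preconditioners by Dereziński et al. (2025). In our setting, losing a constant factor per level would cost a polynomial factor overall. Recursion (2) loses only $1+O(\eta)$ per level.

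**Algorithm 1: MLNS**

1. Device $i$ sends $(A_iS_J)^\top(A_iS_J)$. The server sums these matrices to obtain $\Gamma=\Phi_J^\top\Phi_J$.
2. Set $u^0=0$ and $T=\lceil(2/\eta)\ln(4/\lambda)\rceil$.
3. For $t=0,\dots,T-1$, set $u^{t+1}=u^t+\mathrm{Solve}_0(b-M_0u^t)$.
4. Aggregate $\hat y=\Phi_0^\top u^T$ and output $\hat x=S_0\hat y$.

*Subroutine $\mathrm{Solve}_j(v)$, which returns $Z_jv$:*

- If $j=J$, the server aggregates $\Phi_J^\top v$ and broadcasts $z=(\Gamma+\lambda_JI)^{-1}\Phi_J^\top v$. Return $(v-\Phi_Jz)/(2\lambda_J)$.
- Otherwise, set $w=\mathrm{Solve}_{j+1}(v)$ and return $4(1-3\eta)\big(w-\mathrm{Solve}_{j+1}(M_{j+1}w)\big)$.

### 3.3 Convergence theory

**Theorem 3.1.** *Let Assumption 1.1 hold and put $L=\log(n/\varepsilon)$. With transmitted numbers rounded to $O(L^2)$ bits, MLNS satisfies (1) with probability at least $0.98$. It uses $O(\mathsf BL^7)$ bits per device and $O(\sqrt{\mathsf B}L^2)$ rounds.*

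Two features are worth noting.

- The method needs only the number $\mathsf B$. It uses no eigenvectors and no similarity between devices.
- The server uses only sums of the devices' messages.

## 4 Lower Bounds

### 4.1 The cost of describing the model

**Theorem 4.1.** *For every $n\ge1$, every protocol solving (1) has cost at least $d_\varepsilon/12-2$.*

This bound counts the eigenvalues below $\varepsilon$ as well as those above it.

### 4.2 The cost of finding the model

The remaining terms of $\mathsf B$ come from the following problem.

**Theorem 4.2.** *There is an absolute constant $k_0$ with the following property. Let $k_0\le k\le d$ and $h\ge\log_2d$ be integers. Suppose $2h$ players hold independent Haar unitary matrices $U_1,\dots,U_{2h}\in\mathbb C^{d\times d}$, and let $W=U_{2h}\cdots U_1$. Consider a protocol that sends at most $\tau$ bits in total, all visible to every player. If its public output is, with probability at least $1/2$, a nonzero vector $x$ with*

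$$\|Wx-x\|\le\|x\|/k,$$

*then $\tau\ge ckd$.*

The proof converts communication into matrix-vector queries to $W$, at a rate of one query per $\Omega(d)$ bits. It draws on query-to-communication lifting (Göös et al., 2017), heavy-query learning (Barak and Mahmoody, 2009), and the hiding of a group element in a product (Kilian, 1988; Gowers and Viola, 2015).

The resulting queries are not answered exactly as a Haar matrix would answer them. Existing query bounds, such as that of Braverman et al. (2020), therefore do not apply directly. We use a resolvent potential that needs only two moments and a tail bound.

**Theorem 4.3.** *Let $m=2\lceil\log_2(1/\varepsilon)\rceil\le n$, and let $r$ satisfy $\min\{r,\sqrt{\kappa_r}\}\ge Cm^2$. Every protocol solving (1) has cost at least $c\,r\min\{r,\sqrt{\kappa_r}\}/m^4$.*

# Appendix

For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$.

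## A Proofs for Section 3

### A.1 Auxiliary lemmas

Let $x^\circ$ minimize $f$ over the unit ball, and let $g=A^\top(Ax^\circ-b)$. Form $\hat A$ by appending the row $\lambda^{-1/2}g^\top$ to $A$.

**Lemma A.1.** *With probability at least $0.98$,*

$$(1-\eta)(K+\lambda_jI)\preceq M_j\preceq(1+\eta)(K+\lambda_jI)\qquad(0\le j\le J),\tag{3}$$

*and the case $j=0$ also holds with $\hat A$ in place of $A$.*

*Proof.* We use the following bound of Koltchinskii and Lounici (2017). Let $\hat\Sigma$ be the empirical second moment of $r$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$. If $t\ge1$ and $r\ge\operatorname{tr}\Sigma+t$, then with probability at least $1-e^{-t}$,

$$\|\hat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+t)/r}.$$

Apply it to the columns of $\sqrt{r_j}\,(K+\lambda_jI)^{-1/2}AS_j$, whose covariance is $\Sigma_j=K(K+\lambda_jI)^{-1}$. For $i>\sqrt{\mathsf B}\ge2^j$ we have

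$$\min\{1,4^{-j}\kappa_i\}\le2^{-j}\min\{i,\sqrt{\kappa_i},\kappa_i\}.$$

Hence

$$\operatorname{tr}\Sigma_j\le4\sum_i\min\{1,4^{-j}\kappa_i\}\le4\big(\sqrt{\mathsf B}+2^{-j}\mathsf B\big)\le8\cdot2^{-j}\mathsf B.$$

By interlacing, appending one row increases this trace by at most one. Take $t=5\cdot2^{-j}\mathsf B\ge5\cdot2^J$. Our choice of $r_j$ makes each deviation at most $\eta$. The total failure probability is at most $(J+2)e^{-5\cdot2^J}<0.02$. ∎

We condition on this event for the rest of Appendix A. Since $\lambda_J\le\mathsf B\varepsilon/4\le1/4$, we have $\|M_j\|\le2$.

**Lemma A.2.** *The function $\varphi(y):=f(S_0y)+\lambda\|y\|^2$ satisfies $\min\varphi\le f(x^\circ)+3\lambda$.*

*Proof.* Since $2s\le\lambda+s^2/\lambda$,

$$f(x^\circ+z)=f(x^\circ)+2g^\top z+\|Az\|^2\le f(x^\circ)+\lambda+\|\hat Az\|^2.$$

Put $v=\hat Ax^\circ$. The formula for the optimal value of ridge regression and Lemma A.1 give

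$$\begin{aligned}\min_y\ \|\hat AS_0y-v\|^2+\lambda\|y\|^2&=\lambda v^\top(\hat AS_0S_0^\top\hat A^\top+\lambda I)^{-1}v\\&\le2\lambda v^\top(\hat A\hat A^\top+\lambda I)^{-1}v\le2\lambda\|x^\circ\|^2.\end{aligned}$$

Combine the two bounds with $z=S_0y-x^\circ$. ∎

**Lemma A.3.** *Let $a_j=\eta(1-6\eta)^{J-j}$. Then $a_jM_j^{-1}\preceq Z_j\preceq(1-\eta)M_j^{-1}$ for all $j$, and $a_0\ge\eta/2$.*

*Proof.* The claim holds for $j=J$. Suppose it holds for $j$. Since $a_j\le\eta$, the map $s\mapsto4s(1-s)$ sends $[a_j,1-\eta]$ into $[4a_j(1-\eta),1]$. Applying it to $M_j^{1/2}Z_jM_j^{1/2}$ gives

$$4a_j(1-\eta)(1-3\eta)M_j^{-1}\preceq Z_{j-1}\preceq(1-3\eta)M_j^{-1}.$$

By (3) and $\lambda_j=4\lambda_{j-1}$,

$$\frac{1-2\eta}4M_{j-1}^{-1}\preceq M_j^{-1}\preceq\frac1{1-2\eta}M_{j-1}^{-1}.$$

The induction step follows from $(1-\eta)(1-2\eta)(1-3\eta)\ge1-6\eta$ and $(1-3\eta)/(1-2\eta)\le1-\eta$. Finally, $a_0\ge\eta(1-6J\eta)\ge\eta/2$. ∎

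### A.2 Proof of Theorem 3.1

**Exact arithmetic.** Let $u^*=M_0^{-1}b$, so that $y^*=\Phi_0^\top u^*$ minimizes $\varphi$. Write $\|u\|_{M_0}^2=u^\top M_0u$. By Lemma A.3, the map $I-Z_0M_0$ contracts this norm by a factor of $1-\eta/2$. Since $\|u^*\|_{M_0}\le\lambda^{-1/2}$,

$$\|\hat y-y^*\|\le\|u^T-u^*\|_{M_0}\le e^{-\eta T/2}\lambda^{-1/2}\le\sqrt\lambda/4.$$

**Rounding.** Let $\rho=(n/\varepsilon)^C$ for a large constant $C$. Round every transmitted number to a multiple of $\zeta=\rho^{-J-3}$. The quantities $n$, $r_j$, $T$ and $1/\lambda$ are polynomial in $n/\varepsilon$. A product with $M_j$ therefore has error at most $\rho\zeta$. A call $\mathrm{Solve}_J(v)$, including the rounding of $\Gamma$, has error at most $\rho\zeta(1+\|v\|)$.

Suppose $\mathrm{Solve}_j(v)$ has error at most $e_j(1+\|v\|)$ for all $v$, where $\rho\zeta\le e_j\le1$. Recall that $\|Z_j\|\le1/\lambda$ and $\|M_j\|\le2$. In $\mathrm{Solve}_{j-1}(v)$, the second recursive call has an input of norm at most $(2/\lambda+3)(1+\|v\|)$. Adding the errors of the first call, the product and the second call, we may take

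$$e_{j-1}=4\Big[\Big(1+\frac2\lambda\Big)+\frac1\lambda+\Big(\frac2\lambda+4\Big)\Big]e_j\le\rho e_j.$$

Thus $e_0\le\rho^{J+1}\zeta$. The outer iteration is a contraction whose exact iterates have norm at most $2/\lambda$, so its errors at worst add up. The resulting change in $\hat y$ is at most $\rho^{J+2}\zeta\le\sqrt\lambda/4$. By Lemma A.2,

$$f(\hat x)\le\varphi(\hat y)\le\varphi(y^*)+2\|\hat y-y^*\|^2\le f(x^\circ)+3\lambda+\lambda/2\le f(x^\circ)+\varepsilon.$$

Inputs grow by a factor of at most $\rho$ per level, so every transmitted number has magnitude at most $\rho^{J+3}$. Hence $O(L^2)$ bits per number suffice. Outside the event of Lemma A.1, numbers are clipped to this range.

**Communication.** Each outer iteration aggregates $O(2^j)$ vectors of length $r_j$ at level $j$. The number of values exchanged per device is

$$O\Big(r_J^2+T\sum_{j=0}^J2^jr_j\Big)=O(\mathsf BL^4+\mathsf BL^5),$$

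where we used $2^J>\sqrt{\mathsf B}/2$. The number of rounds is $O(T2^J)$. ∎

## B Proofs for Section 4

Each proof uses a random instance. By fixing the protocol's randomness, we may assume that the protocol is deterministic. Messages from parties without data are then determined by the transcript.

### B.1 Proof of Theorem 4.1

Give device 1 all the data: $A=\operatorname{diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_D})\,O$ with $O$ Haar orthogonal, and $b=\sqrt{\mu_1}e_1$. The unit vector $O^\top e_1$ has loss zero.

The output $0$ always fails. For a fixed output $\hat x\ne0$, write $O\hat x=tg$ with $g$ standard Gaussian and $t=\|\hat x\|/\|g\|$. Since $\mu_1\ge4\varepsilon$, success implies $tg_1\ge1/2$. It also implies $t^2\sum_{j\ge2}\kappa_jg_j^2\le1$. Together these give $\sum_{j\ge2}\kappa_jg_j^2\le4g_1^2$, which has probability at most

$$\mathbb E\exp\Big(\frac{g_1^2}4-\sum_{j=2}^D\frac{\kappa_jg_j^2}{16}\Big)=\sqrt2\prod_{j=2}^D\Big(1+\frac{\kappa_j}8\Big)^{-1/2}.$$

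A protocol of cost $\tau$ has at most $2^\tau$ outputs. Take a union bound, use $\log_2(1+s/8)\ge\min\{1,s\}/6$, and let $D\to\infty$. This gives

$$\tau\ge\frac{d_\varepsilon-1}{12}-\log_2\frac{3\sqrt2}2\ge\frac{d_\varepsilon}{12}-2.\qquad∎$$

### B.2 An observer for Theorem 4.2

We take $k_0$, and hence $d$, sufficiently large. By Lévy's concentration inequality, there is an absolute constant $\delta\in(0,1/8]$ with the following property. If $y$ is uniform on the unit sphere of a subspace of $\mathbb C^d$ of dimension at least $d/2$, then for every matrix $R$,

$$\Pr\big[\|Ry\|>\vartheta(R)\big]\le e^{-2\delta d},\qquad\vartheta(R):=\sqrt{2/d}\,\|R\|_{\rm F}+\|R\|/8.\tag{4}$$

Set $q=\lfloor\delta k/18\rfloor$, so that $1\le q\le k/144$.

We introduce an observer who reads the transcript and also learns additional facts about the inputs. The players do not see these facts.

**State.** For each $l$, the observer knows $U_l$ on a subspace $\mathcal I_l$, with image $\mathcal O_l$. Let $X_l=U_lP_{\mathcal I_l^\perp}$. Given the observer's history, the $X_l$ are independent. Each is distributed as a Haar isometry $\mathcal I_l^\perp\to\mathcal O_l^\perp$ conditioned on a set of measure $e^{-\Delta_l}$. We call $\Delta_l\ge0$ the *deficiency*. Initially $\mathcal I_l=\{0\}$ and $\Delta_l=0$.

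Two operations preserve this form.

- *Learning a binary function of one $U_l$.* This increases $\Delta_l$ in expectation by the entropy of the answer, measured in nats.
- *Exposing a vector.* The observer learns $y=U_lw$ for a chosen unit vector $w\in\mathcal I_l^\perp$, and adds $w$ to $\mathcal I_l$. Let $p$ be the conditional density of $y$ relative to the uniform law on the sphere of $\mathcal O_l^\perp$. Haar measure conditioned on $y$ is Haar measure between the remaining complements, so the new deficiency is $\Delta_l-\ln p(y)$.

By Jensen's inequality, $\mathbb E\ln p(y)\ge0$. If $p$ is supported on a set of measure at most $e^{-2\delta d}$, then $\mathbb E\ln p(y)\ge2\delta d$. The same statements hold for exposing $U_l^*w$ with $w\in\mathcal O_l^\perp$.

**Tests.** A *test* for player $l$ is an event

$$\|RX_lw\|>\vartheta(R)\|w\|,\tag{5}$$

where $R$ and $w$ have rational real and imaginary parts. Fix an enumeration of all tests. A test is *heavy* if its conditional probability exceeds $e^{-\delta d}$. A player with no heavy test is *clean*.

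By (4), all players are initially clean. For a clean player, Fatou's lemma shows that (5) has probability at most $e^{-\delta d}$ for all $R$ and $w$, rational or not.

**Cleaning.** Split the players into the halves $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$. Within each half we maintain $\mathcal O_l=\mathcal I_{l+1}$.

To *clean a half*, the observer repeatedly learns the outcome of the first heavy test in that half, until none remains. A positive outcome is a *hit*. After a hit, the observer exposes the normalized vector $P_{\mathcal I_l^\perp}w$. The observer then exposes its successive images and preimages throughout that half, which restores $\mathcal O_l=\mathcal I_{l+1}$.

**Transfers.** Cleaning may enlarge one of the two middle spaces $\mathcal O_h$ and $\mathcal I_{h+1}$. A *transfer* takes the orthogonal complement of the smaller space in the larger one, and exposes its images or preimages throughout the other half. Afterwards the two middle spaces agree.

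**Schedule.** After each protocol bit, the observer cleans the speaker's half. While the middle spaces differ, the observer performs a transfer and then cleans the half that received it. Both halves are then clean, and the next bit is read.

When the protocol outputs $x$, the observer exposes $P_{\mathcal I_1^\perp}x$, if it is nonzero, throughout the first half and performs one last transfer. The observer *aborts* upon the $q$-th hit.

All known subspaces have dimension at most $q$. Each test that is run hits with probability greater than $e^{-\delta d}$, so the process ends almost surely. Work on one half never changes the conditional law of the other. Consequently, **the half that receives a transfer is clean when the transfer starts.**

**Lemma B.1.** *The observer aborts with probability at most $\tau/(q(\delta d-1))$.*

*Proof.* A heavy test with probability $\pi$ has entropy at most $\pi\ln(1/\pi)+\pi\le\pi(\delta d+1)$. By (4), the first exposure after a hit lowers the expected deficiency by at least $2\delta d$. Other exposures do not increase it in expectation. Therefore

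$$\sum_l\Delta_l+(\delta d-1)\cdot\#\{\text{hits}\}+\big(\tau-\#\{\text{bits read}\}\big)$$

is a nonnegative supermartingale, where a test and its first exposure count as one step. It starts at $\tau$, so the expected number of hits is at most $\tau/(\delta d-1)$. Apply Markov's inequality. ∎

### B.3 A clean half mixes

**Lemma B.2.** *Let $Y$ be the ordered product of the $X_l$ in a clean half. Conditionally on the history, the following hold for all unit vectors $u,w$ and all subspaces $\mathcal N,\mathcal N'$ of dimension at most $q$:*

$$\|\mathbb EY\|\le\frac1d,\qquad\mathbb E|u^*Yw|^2\le\frac9d,\qquad\Pr\Big[\|P_{\mathcal N'}YP_{\mathcal N}\|>\frac12\Big]\le e^{-\delta d/2}.\tag{6}$$

*The same bounds hold for $Y^*$.*

*Proof.* Relabel so that $Y=X_h\cdots X_1$. Taking $R=u^*$ in (5) gives

$$\Pr\big[|u^*X_lw|>1/4\big]\le e^{-\delta d}.\tag{7}$$

Hence $\|\mathbb EX_l\|\le1/2$. By independence, $\|\mathbb EY\|\le2^{-h}\le1/d$.

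Next, let $Q_h=uu^*$ and $Q_{l-1}=\mathbb E[X_l^*Q_lX_l]$. These matrices are positive semidefinite with trace at most one. Taking $R=Q_l^{1/2}$ in (5) yields

$$\|Q_{l-1}\|\le\vartheta(Q_l^{1/2})^2+e^{-\delta d}\|Q_l\|\le\frac4d+\frac12\|Q_l\|.$$

Thus $\mathbb E|u^*Yw|^2=w^*Q_0w\le8/d+2^{-h}\le9/d$.

Finally, conditioning on $X_2,\dots,X_h$ shows that (7) also holds for $Y$. Take $1/4$-nets of the unit spheres of $\mathcal N$ and $\mathcal N'$, each of size at most $9^{2q}$. The norm $\|P_{\mathcal N'}YP_{\mathcal N}\|$ is at most twice the maximum of $|u^*Yw|$ over the nets. A union bound gives failure probability at most $9^{4q}e^{-\delta d}\le e^{-\delta d/2}$.

All three statements are invariant under taking adjoints. ∎

### B.4 A resolvent potential

Let $\mathcal S$ be the subspace that has been exposed through all $2h$ players. Put $\mathcal T=W\mathcal S$ and $V=WP_{\mathcal S}$. These objects change only at transfers. With $\gamma=1-1/k$, define

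$$G=(I-\gamma V)^{-1},\qquad H=G+G^*-I,\qquad\Psi=\operatorname{tr}H-d+3q.$$

Direct multiplication gives

$$H=G^*(I-\gamma^2V^*V)G=G(I-\gamma^2VV^*)G^*.\tag{8}$$

In particular,

$$H\succeq G^*P_{\mathcal S^\perp}G\succeq0,\qquad H\succeq GP_{\mathcal T^\perp}G^*.\tag{9}$$

On $(\mathcal S+\mathcal T)^\perp$ we have $H=I$, so at least $d-2q$ eigenvalues of $H$ equal one. It follows that $\Psi\ge q\ge1$, and that

$$\text{the sum of the $q$ largest eigenvalues of $H$ is at most }\Psi.\tag{10}$$

**Lemma B.3.** *If a transfer adds $s\ge1$ dimensions to $\mathcal S$, then the new potential satisfies $\mathbb E\Psi'\le(1+40s/d)\Psi$, conditionally on the history before the transfer.*

*Proof.* Consider a transfer from the first half to the second. The other case follows by taking adjoints, which exchanges $\mathcal S$ and $\mathcal T$ and leaves $\Psi$ unchanged.

Write $\mathcal I_1=\mathcal S\oplus\mathcal N$ orthogonally, with $\dim\mathcal N=s$. Then $V'=V+E$, where

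$$E=WP_{\mathcal N}=Y\cdot(U_h\cdots U_1P_{\mathcal N}).$$

Here $Y$ belongs to the clean second half, and the factor in parentheses is a known partial isometry. Thus $E=P_{\mathcal T^\perp}EP_{\mathcal N}$, and $E$ inherits the bounds (6).

Define the known matrices

$$\Theta=P_{\mathcal N}GP_{\mathcal T^\perp},\qquad F=P_{\mathcal N}G^2P_{\mathcal T^\perp}.$$

Both have rank at most $s$.

*Step 1: $\|\Theta\|\le1$.* Since $P_{\mathcal T^\perp}V=0$, we have $P_{\mathcal T^\perp}G=P_{\mathcal T^\perp}$. By (9),

$$\Theta^*\Theta\preceq P_{\mathcal T^\perp}HP_{\mathcal T^\perp}=P_{\mathcal T^\perp}.$$

*Step 2: $\|F\|_*\le\Psi$.* Let $P$ project onto the range of $F^*$, which lies in $\mathcal T^\perp$. Then $F=(P_{\mathcal N}G)(GP)$. By (9), the matrices $G^*P_{\mathcal N}G$ and $GPG^*$ are dominated by $H$. Both have rank at most $q$, so by (10) their traces are at most $\Psi$. Hence

$$\|F\|_*\le\|P_{\mathcal N}G\|_{\rm F}\,\|GP\|_{\rm F}\le\Psi.$$

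*Step 3: expansion.* Write

$$\operatorname{tr}G'-\operatorname{tr}G=\gamma\operatorname{tr}(FE)+\xi.$$

By Step 2 and (6), $|\mathbb E\operatorname{tr}(FE)|\le\Psi/d$.

By Step 1 and (6), $\|\Theta E\|\le1/2$ except with probability $e^{-\delta d/2}$. When this bound holds, the Woodbury identity

$$G'=G+\gamma GE(I-\gamma\Theta E)^{-1}P_{\mathcal N}G$$

gives $\xi=\gamma^2\operatorname{tr}\big[(I-\gamma\Theta E)^{-1}\Theta EFE\big]$. With the singular value decomposition $F=\sum_i\sigma_iu_iv_i^*$, we obtain

$$|\xi|\le2\sum_i\sigma_i\,\|\Theta Eu_i\|\,\|E^*v_i\|.$$

The second bound in (6) gives $\mathbb E\|\Theta Eu_i\|^2\le9s/d$ and $\mathbb E\|E^*v_i\|^2\le9s/d$. By Cauchy–Schwarz, this case contributes at most $18s\Psi/d$ to $\mathbb E|\xi|$.

In the exceptional case, $\|G\|,\|G'\|\le k$ gives $|\xi|\le2dk+\Psi\le3d^2\Psi$. For large $d$, this contributes at most $\Psi/d$.

Since $\Psi'-\Psi=2\operatorname{Re}(\operatorname{tr}G'-\operatorname{tr}G)$, we conclude that

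$$\mathbb E\Psi'-\Psi\le2(18s+2)\Psi/d\le40s\Psi/d.\qquad∎$$

### B.5 Proof of Theorem 4.2

The dimension of each transfer is known before it starts. By Lemma B.3, $\Psi e^{-40\dim\mathcal S/d}$ is therefore a nonnegative supermartingale. It starts at $3q$, so the final potential satisfies $\mathbb E\Psi\le3qe^{40q/d}\le9q$.

Suppose the protocol succeeds and the observer does not abort. Normalize the output so that $\|x\|=1$. Then $x\in\mathcal S$, and

$$v:=(I-\gamma V)x=(I-\gamma W)x$$

has norm at most $2/k$. By (8), $v^*Hv=1-\gamma^2\ge1/k$. Hence $\|H\|\ge k/4$, and (10) gives $\Psi\ge k/4$.

By Markov's inequality, this happens with probability at most $36q/k\le1/4$. The protocol succeeds with probability at least $1/2$, so the observer aborts with probability at least $1/4$. Lemma B.1 now gives $\tau\ge q(\delta d-1)/4\ge ckd$. ∎

### B.6 Proof of Theorem 4.3

Set $h=m/2$ and

$$d=\Big\lfloor\frac r{2m}\Big\rfloor,\quad p=\Big\lfloor\frac{\min\{d,\sqrt{\kappa_r/m}\}}{192}\Big\rfloor,\quad k=\Big\lfloor\frac p{76800\,m}\Big\rfloor,\quad\beta^2=\frac1{96mp}.$$

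The hypothesis gives $k_0\le k\le d$ and $k\ge c\min\{r,\sqrt{\kappa_r}\}/m^2$. Since $\kappa_r\ge1$, we have $r\le1/\varepsilon$ and therefore $h\ge\log_2d$.

**The instance.** Let $x=(x_0,\dots,x_{m-1})\in(\mathbb C^d)^m$, viewed as a real vector, and put $x_m:=x_0$. Fix a unit vector $e\in\mathbb C^d$. For independent Haar matrices $U_l$, define $f=(\mu_r/5)\psi$, where

$$\psi(x)=\sum_{l=1}^m\|U_lx_{l-1}-x_l\|^2+|e^*x_0-\beta|^2.$$

Device $l$ holds the $l$-th term of the sum, and device 1 also holds the last term. Any further devices hold no data.

The real dimension is $2md\le r$. The map $x\mapsto(U_lx_{l-1}-x_l)_l$ is a difference of two isometries, so $\|A\|^2\le(\mu_r/5)(4+1)=\mu_r$. Also $\|b\|\le1$. Thus Assumption 1.1 holds.

**A good comparator.** Let $W=U_m\cdots U_1$, $\gamma=1-1/k$, and

$$v=\sum_{|t|<p}(1-|t|/p)\,W^te.$$

The law of $W$ is invariant under multiplication by a unit complex number. Cross terms between distinct powers of $W$ therefore have mean zero, which gives

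$$\mathbb E\|v\|^2\le p,\qquad\mathbb E\|(I-W)v\|^2=\frac2p,\qquad\mathbb E\|(I-\gamma W^*)^{-1}e\|^2=\frac1{1-\gamma^2}\le k.$$

For $t\ne0$ we have $\mathbb E|\operatorname{tr}W^t|^2=\min\{|t|,d\}$ (Diaconis and Evans, 2001). By conjugation invariance we may average over $e$, so

$$\mathbb E|e^*W^te|^2=\frac{\mathbb E|\operatorname{tr}W^t|^2+d}{d(d+1)}\le\frac2d.$$

Hence $\mathbb E|e^*v-1|^2\le2p/d\le1/96$. By Markov's inequality, the following four bounds hold together with probability at least $5/6$:

$$\|v\|^2\le24p,\quad\|(I-W)v\|^2\le\frac{48}p,\quad|e^*v|\ge\frac12,\quad\|(I-\gamma W^*)^{-1}e\|^2\le24k.\tag{11}$$

Under (11), take $x_0=\beta v/(e^*v)$ and $x_l=U_lx_{l-1}$ for $1\le l<m$. Then $\|x\|^2\le96mp\beta^2=1$ and $\psi(x)\le192\beta^2/p$.

**Extracting an approximate fixed vector.** With probability at least $2/3-1/6=1/2$, the protocol succeeds and (11) holds. Since $\kappa_r\ge60mp^2$, the output then satisfies

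$$\psi(\hat x)\le192\beta^2/p+5/\kappa_r\le200\beta^2/p.$$

Because $p\ge800$, this gives $|e^*\hat x_0|\ge\beta/2$. Telescoping around the cycle and applying Cauchy–Schwarz also gives

$$\|(I-W)\hat x_0\|\le\beta\sqrt{200m/p}\le\frac\beta{4\sqrt{24k}}.\tag{12}$$

On the other hand, the last bound in (11) yields

$$\frac\beta2\le|e^*\hat x_0|\le\sqrt{24k}\,\|(I-\gamma W)\hat x_0\|\le\sqrt{24k}\Big(\|(I-W)\hat x_0\|+\frac{\|\hat x_0\|}k\Big).$$

Combining this with (12), we get

$$\frac{\|\hat x_0\|}k\ge\frac\beta{4\sqrt{24k}}\ge\|(I-W)\hat x_0\|.$$

So $\hat x_0$ solves the problem of Theorem 4.2. A protocol of cost $\tau$ has the $m$ active devices send at most $m\tau$ bits in total. Therefore

$$\tau\ge ckd/m\ge c\,r\min\{r,\sqrt{\kappa_r}\}/m^4.\qquad∎$$

## C Proof of Theorem 2.1

Part 1 is Theorem 3.1. For part 2, let $r$ attain

$$\Lambda:=\max_{j:\,\kappa_j\ge1}\ j\min\{j,\sqrt{\kappa_j}\}.$$

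The terms of $\mathsf B$ with $\kappa_j<1$ sum to at most $d_\varepsilon$. There are at most $1/\varepsilon$ other terms, and the $j$-th of them is at most $\Lambda/j$. With $m$ as in Theorem 4.3,

$$\mathsf B\le d_\varepsilon+\Lambda\big(1+\ln(1/\varepsilon)\big)\le d_\varepsilon+m\Lambda.$$

If $\min\{r,\sqrt{\kappa_r}\}<Cm^2$, then $\Lambda\le Cm^2r\le Cm^2d_\varepsilon$, and Theorem 4.1 suffices. Otherwise, Theorems 4.1 and 4.3 show that the cost is at least

$$\max\{d_\varepsilon/12-2,\ c\Lambda/m^4\}\ge c\,\mathsf B/m^5-2.\qquad∎$$

## D Limitations

- Theorem 4.3 uses logarithmically many devices. For a constant number of devices, our bounds match only when $\mathsf B=\tilde O(d_\varepsilon)$.
- We measure the load on the busiest device. The average load can be smaller when $n$ is large, and we do not characterize it.
- The lower bounds concern predictors that are linear in the features, and they are worst-case over all data with the given spectral bound. Known eigenfunctions or other kinds of predictors may make the problem easier.
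- We treat only the squared loss. We have not optimized the logarithmic factors or the local computation, and we report no experiments.
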